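# A CUBE-ROOT LAW FOR THE LEARNING RATE OF GRADIENT TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient transport stores the last $B$ examples, re-evaluates their gradients at every update, and adds the changes to the newest gradient. Its known exact learning-rate rule assumes plain gradient descent and one quadratic loss shared by all examples. Its largest reported gains use momentum on examples that differ. How large a learning rate can transport tolerate when curvature changes, and how much can the optimizer help? The shared-quadratic model predicts that momentum removes every limit. We show that a limit remains and determine its order. On arbitrary sequences of convex $L$-smooth losses with a common minimizer, the largest stable rate is $\Theta(1/(LB))$ for gradient descent, $\Theta(1/(L\sqrt B))$ for tuned momentum, and $\Theta(1/(LB^{1/3}))$ for the best time-invariant linear optimizer. Applying momentum twice attains the last rate. The matching impossibility result holds in two dimensions, for optimizer weights of any length and sign. For gradient descent and odd $B$, the threshold is exactly $1/(L(B+1))$. The same three exponents determine the optimal regret on these sequences.

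## 1 INTRODUCTION

A delivery planner learns travel times from trips whose outcomes are reported late. One trip crosses a bridge, so its cost is sensitive to the bridge's predicted time. The next stays downtown and ignores that prediction. A single model may be best for both trips, yet their losses curve in different directions (*changing curvature*).

Anonymous (2026) lets such a learner reuse feedback. Each update adds the newest gradient and the changes in the gradients of $B$ stored examples (*gradient transport*). If all examples share a quadratic loss with largest curvature $L$, that work proves that gradient descent converges exactly for rates $0<\eta<2/(L(2B+1))$. Its strongest experiments, however, recompute the stored decisions (*full re-evaluation*) and pass the result to Adam, which uses momentum.

Can an optimizer undo the factor $B$ in this rule? In the shared-quadratic model it can, because enough momentum makes any rate stable. With changing curvature, momentum has a price. An example may leave the buffer before the optimizer has reacted to it, and its last gradient is then never corrected. We find the best balance between these effects.

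Contributions. **(1) Remove the shared-curvature assumption.** For gradient descent we prove a regret bound on arbitrary smooth convex losses, and a stability threshold that is exact for odd $B$. **(2) Widen the stable range.** Momentum permits rates of order $B^{-1/2}/L$, and double momentum permits $B^{-1/3}/L$. **(3) Prove that the cube root is optimal.** Our main result is that no time-invariant linear optimizer improves this order, even if it is designed for the exact buffer length.

### 1.1 Related Work

**Gradient transport.** Arnold et al. (2019) transport gradients to reduce variance. Amoh et al. (2026) study a local delay-equation model of transport in decision-focused learning. The memory rule and alignment coefficient below are those of Anonymous (2026), whose regret theorem concerns frozen gradients and assumes stationarity, quadratic growth and a bounded trajectory.

**Refreshing cached gradients.** Replacing a stored gradient is the basic step of MISO (Mairal, 2015). Takáč et al. (2013) control interference between simultaneous dual updates. Our inequality for gradient descent follows the dual-ascent view of Shalev-Shwartz & Singer (2007).

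**Momentum on changing objectives.** Acceleration can diverge on finite sums with a common minimizer (Assran & Rabbat, 2020), and Madden et al. (2021) bound the error of tracking a moving minimizer. Our positive result applies the accelerated method of Nesterov (2004) to an objective whose motion depends on the learner's own errors.

**Limits of linear optimizers.** Arjevani et al. (2016) and Ugrinovskii et al. (2023) bound such methods on fixed quadratics. Lemma 1 adapts the gain-margin argument of Tannenbaum (1980). Fixed quadratics give no upper bound on the rate in our problem, so the main new ingredient is the eviction construction in Lemma 3. To our knowledge, the square-root and cube-root laws are new.

## 2 PROBLEM FORMULATION

### 2.1 Delayed Feedback and the Memory Rule

Example $t$ has decision loss $F_t:\mathbb R^p\to\mathbb R$, whose gradient can be evaluated once its outcome arrives. Feedback has constant delay $d$. Let $x_t$ be the parameter when example $t$ arrives, with $x_t=x_1$ for $t\le1$. Decision $t$ was made with $x_{t-d}$, so regret against $u$ is

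$$R_T(u)=\sum_{t=1}^T\,[F_t(x_{t-d})-F_t(u)].$$

Update $t$ re-evaluates a set $\mathcal B_t$ of earlier examples. If example $s$ was last evaluated at $x_{l(s,t)}$, the update direction is

$$h_t=g_t+c_t,\qquad g_t=\nabla F_t(x_t),\qquad c_t=\sum_{s\in\mathcal B_t}u_{s,t},\qquad u_{s,t}=\nabla F_s(x_t)-\nabla F_s(x_{l(s,t)}).$$

Unless stated otherwise, $\mathcal B_t=\{s\ge1:t-B\le s<t\}$ (the *window schedule*). The directions then sum to the latest cached gradients:

$$H_t:=\sum_{i\le t}h_i=\sum_{s\le t}\nabla F_s(x_{\min(t,s+B)}).\tag{1}$$

### 2.2 Linear Optimizers and Stability

A *linear optimizer* has a rate $\eta>0$ and real weights satisfying $\sum_{n\ge1}|\phi_n|<\infty$ and $\sum_{n\ge1}\phi_n=1$. It sets

$$x_{t+1}=x_t-\eta\sum_{n\ge1}\phi_nh_{t+1-n},\qquad\text{equivalently}\qquad x_t=x_1-\eta(\phi*H)_t.\tag{2}$$

Here $*$ is convolution, and $h,H$ vanish before the first example. The normalization makes rates comparable across optimizers: every direction $h$ eventually moves the parameter by $-\eta h$. We write $\varepsilon=\eta L$.

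An optimizer is *stable* if its iterates are bounded for every starting point and every sequence of convex $L$-smooth losses with a common minimizer, in every dimension. This keeps the common resting point of the shared-quadratic model and lets the losses otherwise vary.

## 3 DOUBLE-MOMENTUM TRANSPORT

Gradient descent has $\phi_1=1$. *Momentum* has $\phi_n=\alpha(1-\alpha)^{n-1}$ for some $\alpha\in(0,1]$. *Double momentum* averages the direction twice and has $\phi_n=\alpha^2(n+1)(1-\alpha)^{n-1}/(1+\alpha)$.

**Algorithm 1** Double-momentum transport

Require: rate $\eta$, smoothness $L$, buffer size $B$.

1. Set $\alpha=(1+\eta L(B+1))^{-1/2}$ and $m=m'=0$.
2. At each arrival $t$, form $h_t$ and perform steps 3–4.
3. Set $m\leftarrow(1-\alpha)m+\alpha h_t$, then $m'\leftarrow(1-\alpha)m'+\alpha m$.
4. Set $x_{t+1}=x_t-\eta(\alpha m+m')/(1+\alpha)$.

**Cost and memory.** The algorithm stores one more vector than momentum and needs no additional gradient evaluations.

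**What does shared curvature predict?** For momentum and shared curvature $\lambda$, the characteristic polynomial is

$$z^2-[2-\alpha-\alpha\eta\lambda(B+1)]z+1-\alpha-\alpha\eta\lambda B.$$

Its roots lie inside the unit circle when $0<\eta\lambda<2(2-\alpha)/(\alpha(2B+1))$. This interval grows without bound as $\alpha\to0$. Table 1 compares this prediction with our results.

| Optimizer class | Shared quadratic | Changing curvature |
|---|---|---|
| Gradient descent | $2/(2B+1)$ | $\Theta(1/B)$; exactly $1/(B+1)$ for odd $B$ |
| Tuned momentum | unbounded | $\Theta(B^{-1/2})$ |
| All linear optimizers | unbounded | $\Theta(B^{-1/3})$ |

Table 1: Supremum of the stable values of $\eta L$, for $B\ge1$.

## 4 THEORETICAL ANALYSIS

**Assumptions. A1: Smooth convex losses.** Every $F_t$ is convex and has $L$-Lipschitz gradient. **A2: Alignment.** At every update, $\|c_t\|^2\le\rho\sum_{s\in\mathcal B_t}\|u_{s,t}\|^2$. Only Theorem 1 uses A2, which always holds with $\rho=\max_t|\mathcal B_t|$. All proofs are in Appendix A.

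**Is the shared-curvature rule safe?** The first result answers this for gradient descent.

**Theorem 1 (Gradient descent).** *Assume A1, A2 and $\varepsilon\rho<1$. For any re-evaluation schedule and any $u$,*

$$\sum_{t=1}^T[F_t(x_t)-F_t(u)]\le\frac{\|x_1-u\|^2-\|x_{T+1}-u\|^2}{2\eta}+\frac{\eta}{2(1-\varepsilon\rho)}\sum_{t=1}^T\|g_t\|^2.\tag{3}$$

*(a) If $\varepsilon\le1/(1+\rho)$, no iterate is farther than $x_1$ from a common minimizer.*

*(b) For the window schedule, $G$-Lipschitz losses and $\|x_1-u\|\le D$, the choice $1/\eta=\rho L+G\sqrt{(2d+1)T}/D$ gives*

$$R_T(u)\le GD\sqrt{(2d+1)T}+\rho LD^2/2.$$

**Proposition 1 (Exact threshold).** *For odd $B$, gradient descent is stable if and only if $\varepsilon\le1/(B+1)$. At any larger rate, it diverges exponentially on two alternating least-squares losses in the plane.*

**Takeaway.** At $B=1$, the true threshold is $1/2$ rather than $2/3$. Memory contributes only an additive term to the regret bound. The length of time an example is kept does not enter (3). In particular, re-evaluating each example once, at age $B$, gives $\rho=1$ and is stable for $\varepsilon\le1/2$ at every $B$.

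**How much can momentum help?** We now return to the window schedule.

**Theorem 2 (Single and double momentum).** *Assume A1 and put $\kappa=1+\varepsilon(B+1)$. Use momentum with $\alpha=1/\kappa$, or double momentum with $\alpha=1/\sqrt\kappa$. If $\varepsilon\le\alpha/32$, the optimizer is stable, and for every $u$,*

$$\sum_{t=1}^T[F_t(x_t)-F_t(u)]\le\frac{\|x_1-u\|^2}{2\eta}+\frac{7\eta}{\alpha}\sum_{t=1}^T\|g_t\|^2.\tag{4}$$

*The condition holds for momentum when $\varepsilon\le(B+1)^{-1/2}/33$, and for double momentum when $\varepsilon\le(B+1)^{-1/3}/33$.*

**Takeaway.** The product $\eta LB$ measures the strength of memory. It must stay below one for gradient descent, but can reach order $B^{1/2}$ with momentum and $B^{2/3}$ with double momentum.

**Can another optimizer do better?** One could add further averages, use negative weights, or time the response to coincide with eviction. None of these improves the order.

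**Theorem 3 (Cube-root barrier).** *There is a universal constant $C$ such that every stable linear optimizer satisfies*

$$\eta L\le C(B+1)^{-1/3}.$$

*If also $\phi_n\le\phi_1$ for all $n$, then $\eta L\le C(B+1)^{-1/2}$. Both conclusions require only stability in the plane.*

**Takeaway.** The proof bounds the optimizer's reaction time $\tau$ from both sides. A full buffer forces $\tau\gtrsim\sqrt{\eta LB}$, while eviction forces $\eta L\tau\lesssim1$. The second conclusion covers heavy-ball momentum, Nesterov momentum and their mixtures. To beat the square root, an optimizer must weight some older direction more than the newest one.

**What is the resulting regret?** For a class of optimizers, let $R^\star$ be the infimum over that class of the worst-case $\sup_TR_T(x^\star)$. The worst case ranges over sequences satisfying A1 with a common minimizer $x^\star$ and $\|x_1-x^\star\|\le D$.

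**Corollary 1 (Optimal regret).** *We have $R^\star=\Theta\big(LD^2(1+d+B^a)\big)$, where $a=1$ for gradient descent, $a=1/2$ for momentum, and $a=1/3$ for all linear optimizers.*

**Takeaway.** Memory leaves the order of regret unchanged up to $B\asymp d$, $d^2$ and $d^3$, respectively.

## 5 CONCLUSION

With changing curvature, the best learning rate that a linear optimizer can offer window transport has order $1/(LB^{1/3})$, and double momentum attains it. **Limitations and future work.** We assume convex decision losses and exact gradients, and report no experiments. Adam's adaptive normalization is outside the linear class. Our constant in Theorem 3 is very large, so that theorem determines scaling only. For gradient descent with even $B$, we locate the threshold between $1/(B+1)$ and $2/(2B+1)$ but do not determine it exactly. The results quantify the cost of transport and do not show when it improves decisions.

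## A COMPLETE PROOFS

Write $D_s(x,y)=F_s(x)-F_s(y)-\langle\nabla F_s(y),x-y\rangle$. Assumption A1 gives the standard inequalities

$$\frac{\|\nabla F_s(x)-\nabla F_s(y)\|^2}{2L}\le D_s(x,y)\le\frac L2\|x-y\|^2.\tag{5}$$

In particular, if $x^\star$ minimizes $F_t$, then

$$\|g_t\|^2\le2L[F_t(x_t)-F_t(x^\star)].\tag{6}$$

For a sequence, $\|\cdot\|_2$ denotes its $\ell_2$ norm over time.

### A.1 Proof of Theorem 1

Let $\Lambda_t$ be the sum of the tangent planes of $F_1,\dots,F_t$ at their latest evaluation points after update $t$. The affine function $\Lambda_t-\Lambda_{t-1}$ has slope $h_t$. By (5) and A2, its value at $x_t$ is

$$F_t(x_t)+\sum_{s\in\mathcal B_t}D_s(x_t,x_{l(s,t)})\ge F_t(x_t)+\frac{\|c_t\|^2}{2L\rho}.$$

If $\rho=0$, then $c_t=0$ and terms containing it are omitted. Convexity gives $\Lambda_T(u)\le\sum_tF_t(u)$, so

$$\sum_t[F_t(x_t)-F_t(u)]\le\sum_t\Big[\langle h_t,x_t-u\rangle-\frac{\|c_t\|^2}{2L\rho}\Big].$$

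Now substitute

$$\langle h_t,x_t-u\rangle=\frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2}{2\eta}+\frac\eta2\|h_t\|^2,\qquad\|h_t\|^2\le\frac{\|g_t\|^2}{1-\varepsilon\rho}+\frac{\|c_t\|^2}{\varepsilon\rho}.$$

The $c_t$ terms cancel, proving (3). Part (a) follows from (6), because $\varepsilon/(1-\varepsilon\rho)\le1$.

For (b), adding the two orders of (5) gives $\|c_t\|^2\le\rho L\langle c_t,x_t-x_{t-1}\rangle$. Hence

$$\|x_{t+1}-x_t\|\le\eta\|g_t\|+\varepsilon\rho\|x_t-x_{t-1}\|.\tag{7}$$

Every step therefore has length at most $\eta G/(1-\varepsilon\rho)$. Accounting for the $d$ steps between $x_{t-d}$ and $x_t$ gives

$$R_T(u)\le\frac{D^2}{2\eta}+\frac{(2d+1)G^2T}{2(1/\eta-\rho L)}.$$

Insert the stated rate. □

### A.2 Proof of Proposition 1

Sufficiency is Theorem 1(a). For necessity, scale to $L=1$ and suppose $\eta(B+1)>1$. Take $a>0$ small and $b=1-a$, so that $\eta a(B+1)\le1<\eta b(B+1)$. Define

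$$F_s(x)=\tfrac12\big(\sqrt a\,x^{(1)}+(-1)^s\sqrt b\,x^{(2)}\big)^2,\qquad P_t=\sqrt a\,x_t^{(1)},\qquad Q_t=(-1)^t\sqrt b\,x_t^{(2)}.$$

Start from $P_1=1$, $Q_1=0$, and let $o_t$ indicate that $t$ is odd. For $t\le B+1$, equation (1) gives

$$P_{t+1}=1-\eta a(tP_t+o_tQ_t),\qquad Q_{t+1}=\eta b(o_tP_t+tQ_t).$$

For small enough $a$, both variables are thus positive at times $B+1$ and $B+2$. Afterward, since $B$ is odd,

$$\begin{aligned}P_{t+1}&=[1-\eta a(B+1)]P_t+\eta a(BP_{t-1}+Q_{t-1}),\\Q_{t+1}&=[\eta b(B+1)-1]Q_t+\eta b(BQ_{t-1}+P_{t-1}).\end{aligned}$$

All coefficients are nonnegative. Substitute the constant pair $(P,Q)=(1,\nu)$ with $\nu$ slightly above one. The right sides strictly exceed $1$ and $\nu$, respectively. By continuity, $\lambda^t(1,\nu)$ is a subsolution for some $\lambda>1$. The actual trajectory dominates a positive multiple of it. □

### A.3 Proof of Theorem 2

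**A moving objective.** Let $\ell_s$ be the tangent plane of $F_s$ at $x_{s+B}$, and set

$$V_t(x)=\tfrac12\|x-x_1\|^2+\eta\sum_{s<t-B}\ell_s(x)+\eta\sum_{t-B\le s\le t}F_s(x).$$

Losses with nonpositive indices are zero. The function $V_t$ is $1$-strongly convex and $\kappa$-smooth. Call its minimizer $z_t$. With $y_t=x_1-\eta H_t$, we have $\nabla V_t(x_t)=x_t-y_t$ and

$$V_{t+1}-V_t=\eta F_{t+1}-\eta D_{t-B}(\cdot,x_t).\tag{8}$$

Momentum is the gradient step $x_{t+1}=x_t-\alpha\nabla V_t(x_t)$. For it, put $e_t=\|x_t-z_t\|$.

Double momentum is the iteration

$$p_{t+1}=x_t-\alpha^2\nabla V_t(x_t),\qquad q_{t+1}=(1-\alpha)q_t+\alpha y_t,\qquad x_{t+1}=\frac{p_{t+1}+\alpha q_{t+1}}{1+\alpha},$$

with all variables initially equal to $x_1$. Indeed, eliminating $p$ gives $x_{t+1}=(1-\alpha)x_t+\alpha(\alpha y_t+q_{t+1})/(1+\alpha)$, which has the stated weights. For it, put

$$e_t^2=2[V_t(p_t)-V_t(z_t)]+\|q_t-z_t\|^2.$$

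Let $\tilde e_t$ be the same error after the step, still measured against $V_t$ and $z_t$. In both cases $e_0=0$ and

$$\|x_t-z_t\|\le e_t,\qquad\|x_{t+1}-z_t\|\le\tilde e_t\le\sqrt{1-\alpha}\,e_t.\tag{9}$$

For momentum, this is the usual contraction of gradient descent. For double momentum, the distance bounds hold because $x$ is a convex combination of $p$ and $q$. To check the contraction, drop the index $t$, write $v=\nabla V(x)$, and use $\alpha(q-x)=x-p$:

$$\|q^+-z\|^2\le(1-\alpha)\|q-z\|^2+\alpha\|x-z\|^2-2\langle v,\alpha(x-z)+(1-\alpha)(x-p)\rangle+\alpha^2\|v\|^2.$$

Then apply $\langle v,x-z\rangle\ge V(x)-V(z)+\frac12\|x-z\|^2$, $\langle v,x-p\rangle\ge V(x)-V(p)$, and $V(p^+)\le V(x)-\frac{\alpha^2}2\|v\|^2$.

**Tracking error.** Equations (8) and (9) give

$$\nu_t:=\|\nabla V_{t+1}(z_t)\|\le\eta\|g_{t+1}\|+2\varepsilon e_t.$$

Strong convexity gives $\|z_{t+1}-z_t\|\le\nu_t$ and $V_{t+1}(z_t)-V_{t+1}(z_{t+1})\le\nu_t^2/2$.

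For any point $p$, let $b=\sqrt{2[V_t(p)-V_t(z_t)]}\ge\|p-z_t\|$. The function in (8) is $\varepsilon$-smooth plus concave, so

$$2[V_{t+1}(p)-V_{t+1}(z_{t+1})]\le(1+\varepsilon)b^2+2\nu_tb+\nu_t^2\le\big((1+\varepsilon/2)b+\nu_t\big)^2.$$

Using $\varepsilon\le\alpha/32$, both optimizers therefore satisfy

$$e_{t+1}\le(1+\varepsilon/2)\tilde e_t+\sqrt2\,\nu_t\le(1-\alpha/4)e_t+\sqrt2\,\eta\|g_{t+1}\|.$$

Taking norms over $1,\dots,T$ yields

$$\|e\|_2\le4\sqrt2\,(\eta/\alpha)\|g\|_2.\tag{10}$$

**Regret and stability.** Evaluate (8), with index $t-1$, at $z_t$. Convexity, (5) and (9) give

$$V_t(z_t)\ge V_{t-1}(z_{t-1})+(\tfrac12-\varepsilon)\|z_t-z_{t-1}\|^2+\eta F_t(x_t)-\eta\|g_t\|e_t-\varepsilon e_{t-1}^2.$$

Also, $V_T(z_T)+\frac12\|u-z_T\|^2\le V_T(u)\le\frac12\|u-x_1\|^2+\eta\sum_tF_t(u)$. Summing gives

$$\sum_t[F_t(x_t)-F_t(u)]+\frac{\|u-z_T\|^2}{2\eta}\le\frac{\|u-x_1\|^2}{2\eta}+\|g\|_2\|e\|_2+L\|e\|_2^2.$$

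By (10), the last two terms total at most $(7\eta/\alpha)\|g\|_2^2$, proving (4).

If $u$ is a common minimizer, (6) bounds this quantity by half the sum on the left. Hence $z_T$ and $\|g\|_2$ are bounded uniformly in $T$, and so are $e_T$ and $x_T$. The two explicit rate conditions follow by substitution. □

### A.4 Proof of Theorem 3

On the unit disk, define

$$\Phi(\zeta)=\sum_{n\ge1}\phi_n\zeta^n,\qquad\Psi(\zeta)=\varepsilon\Phi(\zeta)\Big(B+\frac1{1-\zeta}\Big).$$

Throughout this subsection the optimizer is stable.

**Lemma 1 (A full buffer limits the response).** *The function $\Psi$ omits $(-\infty,-1]$. For $0<r<1$, $\tau=1/(1-r)$ and $|\zeta|=r$,*

$$\Psi(r)\le4r\tau^2,\qquad|1+\Psi(\zeta)|\le16(1+\Psi(r))\,\tau^4|1-\zeta|^4.\tag{11}$$

*Proof.* Use the scalar losses $F_t(x)=\lambda Lx^2/2$, with $0<\lambda\le1$ and $x_1=1$. By stability, $X(\zeta)=\sum_{t\ge1}x_t\zeta^t$ converges in the disk. Equations (1) and (2) give

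$$(1+\lambda\Psi)X=\frac\zeta{1-\zeta}+\lambda\varepsilon\Phi\,S(\zeta,\lambda),\qquad S(\zeta,\lambda)=\sum_{t=1}^Bx_t\zeta^t\Big(B-t+\frac1{1-\zeta}\Big).$$

Each $x_t$ is a polynomial in $\lambda$. Wherever $\Psi(\zeta)\in(-\infty,-1]$, choosing $\lambda=-1/\Psi(\zeta)$ yields

$$\frac\zeta{1-\zeta}\Big(B+\frac1{1-\zeta}\Big)=S\big(\zeta,-1/\Psi(\zeta)\big).$$

If one such point exists, the open mapping theorem supplies others converging to it. The identity then holds between meromorphic functions on the whole disk. As $\zeta\uparrow1$, however, $\Psi\to\infty$. The right side is then $O((1-\zeta)^{-1})$, while the left side grows as $(1-\zeta)^{-2}$. This contradiction proves the first claim.

Thus $P=\sqrt{1+\Psi}$ has positive real part, is real on the real axis, and satisfies $P(0)=1$. For real $a\in(-1,1)$, the Schwarz–Pick lemma gives

$$|P(\zeta)|\le P(a)\frac{1+\varrho}{1-\varrho},\qquad\varrho=\Big|\frac{\zeta-a}{1-a\zeta}\Big|.$$

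Taking $a=0$ proves the first inequality in (11). For $a=r=|\zeta|$, the bound $|1-r\zeta|\le(1+r)|1-\zeta|$ gives

$$\frac{1+\varrho}{1-\varrho}\le\frac4{1-\varrho^2}=\frac{4|1-r\zeta|^2}{(1-r^2)^2}\le4\tau^2|1-\zeta|^2.$$

Squaring proves the second. □

**Lemma 2 (No finite sequence expands the error).** *Take finitely many losses in the plane that satisfy A1 and are minimized at $0$, followed by zero losses. Then $x_t\to x_\infty=x_1-\eta H_\infty$, and $\|x_\infty\|\le\|x_1\|$.*

*Proof.* The sequence $H_t$ is eventually constant, so (2) gives the limit. The case $x_1=0$ is immediate. Suppose $\|x_\infty\|>\lambda\|x_1\|$ with $\lambda>1$. Rotations and the rescaling $F\mapsto k^2F(\cdot/k)$ preserve A1, so every nonzero starting point has such a block of losses.

After one block, insert $n$ zero losses and append the block designed for the current limit. Because $\phi$ is summable, the deviation from a fresh start at that limit tends to zero as $n\to\infty$. The new block involves finitely many continuous gradient evaluations. For large $n$, it therefore also expands the norm by more than $\lambda$.

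Repeat, with pauses long enough for the iterates to approach each successive limit. The resulting trajectory is unbounded, contradicting stability. □

**Lemma 3 (Eviction limits the reaction time).** *There is a universal $\sigma\in(0,1/200)$ with the following property. Suppose $\varepsilon(B+1)\sigma^2\ge16$. Choose $r\in(0,1)$ with $\Phi(r)=\sigma^2$, and put $\tau=1/(1-r)$ and $\gamma=\min(\varepsilon/3,1)$. Then $\gamma\tau<5/\sigma^2$.*

*Proof.* Such an $r$ exists because $\Phi(0)=0$ and $\Phi(1)=1$. By (11), $\tau\ge2$, so $r^\tau\ge1/4$. Put $N=\lceil\tau\rceil\le2\tau$, and suppose for contradiction that $\gamma\tau\ge5/\sigma^2$.

Multiplying losses by $\gamma/\eta$ shows that Lemma 2 applies with rate $\gamma$ and $3$-smooth losses. We work in that normalization. Below, $C$ denotes absolute constants that do not depend on $\sigma$.

*Step 1: Drive the parameter slowly.* Number the examples $t_0,\dots,N$, where $t_0\le-B$, and start at $(1,0)$. Put $v=(1,-1)$. Let $a_t=r^{N-t}/\sigma$ on this range and $a_t=0$ before it, and set $w_t=(a_t-a_{t-1})/\gamma$. Example $t$ has a *driving loss* with gradient

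$$\min\{w_t,(x^{(1)}-x^{(2)})_+\}\,v.$$

This loss is convex, $2$-smooth and minimized at $0$. For sufficiently negative $t_0$,

$$0<\gamma w_t\le\frac1{\sigma\tau},\qquad|(\phi*a)_t-\sigma r^{N-t}|\le\sigma^2\qquad(t_0\le t\le N).\tag{12}$$

Indeed, the untruncated exponential has convolution $r^{N-t}\Phi(r)/\sigma$, and truncation changes it by at most $r^{N-t_0}\sum_n|\phi_n|/\sigma$. In particular, $w_t\le1/4$.

Call round $t$ *slack* if $x_t^{(1)}-x_t^{(2)}<1/4$. In any other round, each driving loss $s$ has gradient exactly $w_sv$. With only these losses, induction shows that no round through $N$ is slack and that $x_t$ equals

$$\bar x_t=(1,0)-(\phi*a)_tv.$$

Examples through $N-B$ thus contribute $(r^B/\sigma)v$ to $\gamma H_\infty$. The others contribute nonnegative multiples of $v$. Lemma 2 gives $r^B\le2\sigma<1/64$, and hence $B>3\tau$.

*Step 2: Bound the averaged response to a perturbation.* We now have $1+\Psi(r)\le3\varepsilon B\sigma^2$. Also, $|\Psi|\ge\varepsilon B|\Phi|$ throughout the disk. Since $\tau|1-\zeta|\ge1$ on $|\zeta|=r$, inequality (11) gives

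$$|\Phi(\zeta)|\le51\sigma^2\tau^4|1-\zeta|^4\qquad(|\zeta|=r).$$

Let $k_n$ be the Taylor coefficients of $\Phi(\zeta)/(1-\zeta)^6$. The mean of $|1-\zeta|^{-2}$ on this circle is $1/(1-r^2)\le\tau$. Cauchy's estimate therefore gives $|k_n|\le C\sigma^2\tau^5$ for $n\le N$.

Define an average over rounds $1,\dots,N$ by

$$\langle f\rangle=\sum_{t=1}^N\psi_tf_t,\qquad\psi_t=\binom{N-t+5}5\Big/\binom{N+5}6.$$

Binomial summation shows that the weights sum to one, that $\psi_t\le6/N$, and that $\langle t\rangle=(N+6)/7$. Any $n$ rounds have total weight at least $\binom{n+5}6/\binom{N+5}6\ge(n/N)^6$.

For a scalar sequence $E$ that vanishes at times $t\le0$,

$$|\langle\phi*E\rangle|=\Big|\sum_{t=1}^Nk_{N-t}E_t\Big|\Big/\binom{N+5}6\le\frac{C\sigma^2}N\sum_{t=1}^N|E_t|.\tag{13}$$

*Step 3: Add losses that expire when violated.* Let

$$\mathcal K=\{x:\ x^{(1)}\le1+\sigma^2,\ x^{(2)}\le\sigma r^N+\sigma^2\}.$$

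A *guard* is the convex $1$-smooth loss $\frac12\operatorname{dist}(x,\mathcal K)^2$. It is minimized at $0$, and its gradient has nonnegative coordinates. Let $\pi_t$ be their sum at $x_t$.

Take $M=\lceil4/(\gamma\sigma^2)\rceil\le5/(\gamma\sigma^2)\le\tau$. Define a run in which $M$ guards are in the buffer at round $1$, alongside the driving losses. Whenever $1\le t\le N$, $\pi_t>\sigma^2$ and a guard remains, one guard has its last evaluation in round $t$.

This run comes from a fixed loss sequence under the window schedule. Add the guard retired in round $t$ to example $t-B$, and add the remaining guards to examples $0,-1,\dots$. Since $N+M\le B$, these examples are distinct, and the remaining guards stay in the buffer through round $N$. Their placement does not affect rounds $t\le0$, where $\bar x_t\in\mathcal K$ by (12).

Let $A_tv$ and $Z_t$ be the driving and guard parts of $\gamma H_t$. The coordinates of $x_\infty$ sum to $1-\|Z_\infty\|_1$, so Lemma 2 gives $\|Z_\infty\|_1\le3$. Each retirement through round $N$ contributes $\gamma\pi_t>\gamma\sigma^2$ to this norm, so the guards never run out. Consequently,

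$$\sum_{t=1}^N\pi_t\le\sigma^2N+\frac3\gamma\le2\sigma^2N,\qquad\langle\pi\rangle\le12\sigma^2.\tag{14}$$

Since $\|Z_t\|_1\le3+\gamma M\pi_t$, we also obtain $\sum_{t=1}^N\|Z_t\|_1\le13N$.

Suppose $fN$ of the rounds $1,\dots,N$ are slack. In a slack round, $0\le a_t-A_t\le1/\sigma$. In any other round, the deficit comes only from examples last evaluated in slack rounds. There are at most $fN$ of these, each contributing at most $1/(\sigma\tau)$. Thus $\sum_{t=1}^N|a_t-A_t|\le3fN/\sigma$.

Through round $N$, we have $x-\bar x=\phi*((a-A)v-Z)$. Applying (13) to each coordinate gives

$$\big|\langle x^{(i)}-\bar x^{(i)}\rangle\big|\le C(\sigma f+\sigma^2),\qquad i=1,2.\tag{15}$$

*Step 4: Obtain a contradiction.* The sequence $\xi_t=1+\sigma^2+\pi_t-x_t^{(1)}$ is nonnegative. Equations (12), (14) and (15), with $f\le1$, give $\langle\xi\rangle\le C\sigma$.

In a slack round, $x_t^{(1)}<1/4+x_t^{(2)}\le1/4+2\sigma+\pi_t$, so $\xi_t\ge1/2$. Slack rounds therefore have total weight at most $C\sigma$, which implies $f\le C\sigma^{1/6}$.

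Next, $r^{-t}\ge1+t/\tau$ and $r^N\ge1/16$ give $\langle r^{N-t}\rangle\ge r^N+1/112$. By (12) and (15),

$$\langle x^{(2)}\rangle\ge\sigma r^N+\sigma/112-C\sigma^{7/6}.$$

On the other hand, the definition of $\pi_t$ and (14) give $\langle x^{(2)}\rangle\le\sigma r^N+13\sigma^2$. These inequalities conflict for a sufficiently small absolute constant $\sigma$. □

**Completing the proof of Theorem 3.** If $\varepsilon(B+1)<16/\sigma^2$, both conclusions already hold. Otherwise, Lemmas 1 and 3 give

$$\varepsilon(B+1)\sigma^2\le\Psi(r)\le4\tau^2\le\frac{100}{\sigma^4\gamma^2}.$$

If $\gamma=1$, this bounds $\varepsilon(B+1)$ by a constant. If $\gamma=\varepsilon/3$, it bounds $\varepsilon^3(B+1)$ by a constant. The first conclusion follows.

For the second, divide the first inequality in (11) by its radius and let that radius tend to zero. This gives $\varepsilon(B+1)\phi_1\le4$. If all $\phi_n\le\phi_1$, then at the radius of Lemma 3,

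$$\sigma^2=\Phi(r)\le\phi_1\tau\le\frac{20}{\sigma^2\gamma\,\varepsilon(B+1)}.$$

Hence either $\varepsilon(B+1)$ or $\varepsilon^2(B+1)$ is bounded by a constant. □

### A.5 Proof of Corollary 1

Normalize $x^\star=0$ and $F_t(0)=0$.

**Upper bounds.** Take $\varepsilon=1/(2(1+d+B))$ for gradient descent. For single or double momentum, take $\varepsilon=\min\{(1+d)^{-1},(B+1)^{-a}\}/33$. Equations (3), (4) and (6) give $S:=\sum_tF_t(x_t)\le D^2/\eta$.

In each case, $\|(x_t-x_{t-d})_t\|_2\le3\|g\|_2/L$. For gradient descent this follows from (7). For the other two optimizers, the left side is at most $2\|e\|_2+d\|\nu\|_2$. Apply (10) and its consequence $\|\nu\|_2\le2\eta\|g\|_2$.

Smoothness and (6) give $F_t(x_{t-d})\le2F_t(x_t)+L\|x_t-x_{t-d}\|^2$. Therefore $R_T(0)\le20S\le20D^2/\eta$.

**Lower bounds.** An unstable optimizer has infinite worst-case regret: wait for a large iterate and score it with $L\|x\|^2/2$. We may therefore assume stability. Theorem 3 bounds the rate for momentum and for general linear optimizers. For gradient descent, Lemma 1 with $\zeta\downarrow-1$ gives $\varepsilon\le2/(2B+1)$.

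Start at $x_1=D$ and repeat the scalar loss with derivative $\min\{w,Lx_+\}$. Until the iterate falls below $w/L$, all corrections vanish and

$$x_{t+1}=x_t-\eta w\sum_{n\le t}\phi_n.$$

These partial sums tend to one. As $w\to0$, the cumulative loss of this phase tends to $D^2/(2\eta)$, for any fixed delay. Thus $R^\star=\Omega(LD^2(B+1)^a)$.

Finally, using $L\|x\|^2/2$ for the first $d+1$ losses gives $R^\star\ge(d+1)LD^2/2$. □
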